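# Line-Segment Augmented Lagrangian Methods beyond Strict Complementarity: Dual Convergence, Sharp Rates, and Singularity Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional gradient augmented Lagrangian method (CGAL) is a single-loop algorithm whose primal iterate moves along one line segment per step. Its known guarantee is an $O(k^{-1/2})$ primal error, with no convergence result for the multipliers, while experiments suggest $O(1/k)$. We show that neither rate describes the method in general. On every finite-dimensional problem satisfying Slater's condition, the multipliers approach the dual solution set and the infeasibility is $o(k^{-1/2})$. With the decreasing dual stepsize, so is the cost gap. The gain is polynomial on semialgebraic sets. For semidefinite programs with a unique nondegenerate solution and singularity degree at most $d$, where $d\ge2$, the exact worst-case order is $k^{-2^{d-1}/(2^d-1)}$. This holds for both published dual stepsizes and every initial penalty. In particular, the error on an explicit $6\times6$ program is $\Theta(k^{-2/3})$.

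## 1 Introduction

This paper concerns the problem

$$p^\star:=\min_{x}\ \langle c,x\rangle\quad\text{subject to}\quad \mathcal Ax=b,\quad x\in\Omega, \tag{P}$$

where $\Omega\subset\mathbb R^n$ is compact and convex and $\mathcal A:\mathbb R^n\to\mathbb R^m$ is linear. Slater's condition $b\in\mathcal A(\operatorname{ri}\Omega)$ is in force throughout. The error of a point $x\in\Omega$ is

$$\operatorname{err}(x):=\|\mathcal Ax-b\|+|\langle c,x\rangle-p^\star|.$$

**Applications.** The main example is a semidefinite program (SDP) with fixed trace, such as the Max-Cut relaxation. Linear minimization over $\Omega$ then costs one eigenvector, whereas a projection may need a full eigendecomposition.

**Single-loop augmented Lagrangian methods.** Liao and Zheng [1] showed that the augmented Lagrangian subproblem may be restricted to a line segment, provided a descent test guards the multiplier update. Their benchmark is CGAL [2], the iteration behind the solver SketchyCGAL [3]. It also moves along line segments, but it increases the penalty and has no test. They regard it as essentially a penalty method and point out that its dual sequence has no convergence guarantee [1, Remark 4.1]. Indeed, the bound proved for CGAL is the $O(k^{-1/2})$ of the pure penalty method [4]. Its designers observed $O(1/k)$ numerically and left a faster rate for SDPs as an open problem [2, Section 6].

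**Related works.** Other conditional gradient augmented Lagrangian schemes appear in [5, 6, 7], and [6] proves dual convergence under different parameter schedules. An $O(1/k)$ rate is obtained in [8] with a stronger oracle and a curvature assumption. Linear rates for spectral bundle methods [1, 9] and splitting methods [10] on SDPs rely on strict complementarity. Primal recovery from dual subgradient steps is studied in [11, 12]; the standard bounds are of first order in the stepsize. Singularity degree was introduced by Sturm [13], and it was used in [14] to bound the rate of alternating projections.

Our proofs borrow several ideas. We split the dual space as in $\mathcal{VU}$-theory [15, 16]. Our energy argument is modeled on inertial systems with Hessian-driven damping [17], and our use of sublevel sets is related to last-iterate analysis [18]. Open-loop conditional gradient steps are known to beat their worst-case rate in several settings without affine constraints [19].

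**Our contributions.** We analyze CGAL without modifying it.

1. On every instance of (P), the multipliers are bounded and approach the dual solution set, and the infeasibility is $o(k^{-1/2})$ (Theorem 1). With the decreasing dual stepsize, the whole error is $o(k^{-1/2})$, and it is $O(k^{-1/2-\tau})$ for some $\tau>0$ on every semialgebraic instance. The result also covers the dual subgradient method with primal averaging.
2. On SDPs with a unique nondegenerate solution and singularity degree at most $d$, where $d\ge2$, the error is $O(k^{-\alpha_d})$ (Theorem 2). Here
$$\alpha_d:=\frac{2^{d-1}}{2^d-1},\qquad (\alpha_1,\alpha_2,\alpha_3,\alpha_4,\dots)=\Big(1,\frac23,\frac47,\frac8{15},\dots\Big).$$
3. Each exponent is attained on one explicit SDP, for all parameters and initial points (Theorem 3). Thus the empirical $1/k$ law can fail, and no exponent above $1/2$ is valid for all SDPs.

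**Paper organization.** Section 2 recalls CGAL and the geometry of the optimal face. Section 3 rewrites the method in the dual space. Section 4 gives the upper bounds, Section 5 the lower bound, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 CGAL and its dual stepsizes

Let $\mathcal L(x,y)=\langle c,x\rangle+\langle y,b-\mathcal Ax\rangle$ and $g(y)=-\min_{x\in\Omega}\mathcal L(x,y)$. The dual problem is to minimize $g$. Its optimal value is $-p^\star$, and we denote its solution set by $Y^\star$.

**Algorithm 1 (CGAL).** Choose $x_1\in\Omega$, $y_1\in\mathbb R^m$ and $\rho>0$. Write $r_k=\mathcal Ax_k-b$, $\rho_k=\rho\sqrt{k+1}$ and $\eta_k=2/(k+1)$. For $k=1,2,\dots$:

1. Set $z_k=y_k-\rho_kr_k$ and compute $v_k\in\arg\min_{x\in\Omega}\mathcal L(x,z_k)$.
2. Set $x_{k+1}=(1-\eta_k)x_k+\eta_kv_k$.
3. Set $y_{k+1}=y_k-\gamma_kr_{k+1}$.

We treat two rules for $\gamma_k$:

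- **(const)** $\gamma_k=\min\{\gamma,\ \kappa_k/\|r_{k+1}\|^2\}$, where $\kappa_k=\kappa k^{-3/2}(1+O(1/k))$ is positive and $\gamma,\kappa>0$ are arbitrary.
- **(decr)** $\gamma_k\ge0$ and $\sqrt k\,\gamma_k\to\gamma\in[\rho/2,\,3\rho/2]$.

The first contains the constant-bound rule of [2] and the rule of [3]. The second, with $\gamma=\rho/2$, contains the decreasing rule of [2]. The analyses in [2, 3] also cap $\|y_k\|$. We use no cap, which is the default in the implementation of [3]. By Lemma 2 below, a large enough cap is never active.

**Conventions.** Put $G=g+p^\star$. For $y^\star\in Y^\star$, the affine function $e_{y^\star}=\mathcal L(\cdot,y^\star)-p^\star$ is nonnegative on $\Omega$, and

$$G(z)=\max_{x\in\Omega}\ \{\langle \mathcal Ax-b,\,z-y^\star\rangle-e_{y^\star}(x)\}. \tag{1}$$

For $z=z_k$, the maximum is attained at $v_k$.

Multiplier components orthogonal to $\mathcal A\Omega-b$ never change and do not affect $\mathcal L$ on $\Omega$. We therefore assume that $\mathcal A\Omega-b$ spans $\mathbb R^m$. Slater's condition then gives $G(z)\ge\sigma\|z\|-O(1)$ with $\sigma>0$.

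We place the origin of the dual space at a point of $Y^\star$ and write $e$ for the corresponding function $e_{y^\star}$. Then $\operatorname{err}(x)$ and $e(x)+\|\mathcal Ax-b\|$ agree up to constant factors. We abbreviate

$$s_k=\mathcal Av_k-b\in\partial G(z_k),\qquad G_k=G(z_k),\qquad e_k=e(v_k).$$

A *window* is a range $N\le k<2N$. On a window, $h:=N^{-1/2}$ and $\operatorname{avg}$ denotes the mean over $k$. Bounds written with $\lesssim$ or $O(\cdot)$ hold for large $k$ and $N$. Their constants may depend on the instance and the run, but not on $k$ or $N$.

Since $x_N=\sum_{k<N}\frac{2k}{N(N-1)}v_k$, the sequence $k(k-1)e(x_k)$ is nondecreasing, and

$$e(x_{2N})\le\tfrac14e(x_N)+\operatorname{avg}(e_k). \tag{2}$$

It therefore suffices to bound $e(x_k)$ at powers of two.

### 2.2 The optimal face and singularity degree

Let $F$ be the smallest face of $\Omega$ containing all solutions of (P). Some solution lies in $\operatorname{ri}F$. Define

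$$\omega(t):=\sup\Big\{\sum_i\theta_i\operatorname{dist}^2(u_i,F)\ :\ \operatorname{err}\Big(\sum_i\theta_iu_i\Big)\le t\Big\},$$

where the supremum is over finite convex combinations of points $u_i\in\Omega$. Put $\psi_k=\operatorname{dist}(v_k,F)$. Each $v_k$ in the window has weight at least $1/(2N)$ in $x_{2N}$, so

$$\Psi^2:=\operatorname{avg}(\psi_k^2)\le2\,\omega(\operatorname{err}(x_{2N})). \tag{3}$$

By an *SDP* we mean the model problem of [3]. Here $\Omega=\{X\in\mathbb S^n_+:\operatorname{tr}X=1\}$, the cost matrix is $C$, and the oracle returns $v_k=w_kw_k^{\mathsf T}$ for a unit eigenvector $w_k$. Let $Z(y)=\mathcal A^*y-\langle b,y\rangle I$, and write $e(X)=\langle S,X\rangle$ on $\Omega$. Then $S\succeq0$ and

$$G(z)=\lambda_{\max}(Z(z)-S).$$

Let $R$ be the range of a solution of maximal rank. Then $F$ consists of the matrices in $\Omega$ with range in $R$, and $S$ vanishes on $R$.

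A solution $X^\star$ is *nondegenerate* [20] if $Z(y)X^\star=0$ implies $Z(y)=0$. Every solution of a Max-Cut relaxation is nondegenerate, because $Z(y)$ is diagonal and $X^\star$ has no zero row.

Let $\mathcal M$ be the span of $S$ and all $Z(y)$. The SDP has *singularity degree at most $d$* [13] if there are subspaces

$$\mathbb R^n=R_0\supseteq R_1\supseteq\dots\supseteq R_d=R$$

and matrices $W_1,\dots,W_d\in\mathcal M$ such that the compression of $W_j$ to $R_{j-1}$ is positive semidefinite with kernel $R_j$. *Strict complementarity*, meaning $\ker S=R$, allows $d=1$.

**Lemma 1 (Error bounds).**

(a) *We have $\omega(t)\to0$ as $t\downarrow0$. If $\Omega$ is semialgebraic, then $\omega(t)=O(t^\tau)$ for some $\tau>0$.*

(b) *For an SDP of singularity degree at most $d$, we have $\omega(t)=O(t^{2^{1-d}})$.*

(c) *If an SDP has a nondegenerate solution, then*

$$G(z)\gtrsim\|z\|^2\quad\text{on bounded sets.} \tag{4}$$

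Parts (b) and (c) are forms of known results. Short proofs are in Appendix A.1.

### 2.3 Our motivation

The points $z_k$ follow a perturbed subgradient method with steps of order $h$. The usual analysis charges their whole oscillation to the primal error, which gives the order $h$. However, alternating between points of $F$ does not increase $e$. We will show that the real cost is only $h\Psi$. Together with $\Psi\lesssim\operatorname{err}^{2^{-d}}$, this suggests $\operatorname{err}\lesssim h\cdot\operatorname{err}^{2^{-d}}$, which gives the exponent $\alpha_d$. The main difficulty is that rule (const) adds inertia to $z_k$, and we must prove that this inertia is damped.

## 3 A Dual View of CGAL

### 3.1 A perturbed subgradient method

Put $\pi_k=z_k-y_k=-\rho_kr_k$ and

$$h_k=\rho_{k+1}\eta_k,\qquad a_k=1-(1-\eta_k)\frac{\rho_{k+1}}{\rho_k},\qquad\lambda_k=\frac{\gamma_k}{\rho_{k+1}}.$$

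Then $h_k=2\rho k^{-1/2}(1+O(1/k))$ is decreasing, and $a_k=\frac3{2k}+O(k^{-2})$. Algorithm 1 gives

$$\pi_{k+1}=(1-a_k)\pi_k-h_ks_k,\qquad y_{k+1}=y_k+\lambda_k\pi_{k+1}=\frac{y_k+\lambda_kz_{k+1}}{1+\lambda_k}, \tag{5}$$

$$z_{k+1}=z_k-h_ks_k+\xi_k,\qquad\xi_k:=\lambda_k\pi_{k+1}-a_k\pi_k. \tag{6}$$

**Remark 3.1 (Dual subgradient method).** The choice $\lambda_k=a_k/(1-a_k)$ for $k\ge2$ satisfies (decr) with $\gamma=3\rho/2$. It gives $z_{k+1}=z_k-\frac{2\rho\sqrt{k+1}}{k-1}s_k$. This is the ordinary dual subgradient method, and $x_k$ is its linearly weighted primal average.

**Lemma 2 (Stability).** *Under either rule, $\{y_k\}$ and $\{z_k\}$ are bounded, and*

$$k^{-1}\lesssim\lambda_k\lesssim h_k,\qquad\lambda_k\|\pi_{k+1}\|^2\lesssim k^{-1},\qquad\|\xi_k\|\lesssim h_k^{3/2}. \tag{7}$$

*Moreover, $\operatorname{avg}(G_k+e_k)\lesssim h$ and $\operatorname{err}(x_k)\lesssim k^{-1/2}$.*

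The proof is in Appendix A.2.

### 3.2 Cancellation along the optimal face

Let $V=\operatorname{span}(\mathcal AF-b)$ and $U=V^\perp$. Superscripts $U$ and $V$ denote orthogonal projections.

**Lemma 3 (Cancellation).** *We have $\|z^V\|\lesssim G(z)$ for all $z$, and hence $Y^\star\subset U$. Moreover,*

$$\|s_k^U\|\lesssim\psi_k,\qquad\langle s_k,z_k^V\rangle\le G_k+O(\psi_k\|z_k^V\|),\qquad\langle s_k,z_k^U\rangle\ge e_k-O(\psi_kG_k).$$

*Proof.* The function $e$ is nonnegative on $\Omega$ and vanishes at a point of $\operatorname{ri}F$, so it vanishes on $F$. By (1),

$$G(z)\ge\langle\mathcal Af-b,z^V\rangle\quad\text{for all }f\in F.$$

The set $\mathcal AF-b$ contains a neighborhood of zero in $V$, which proves the first claim.

Now let $f$ be the projection of $v_k$ onto $F$. Then $s_k$ is within $\|\mathcal A\|\psi_k$ of $\mathcal Af-b\in V$, which gives the next two bounds. The last follows from $\langle s_k,z_k\rangle=G_k+e_k$. ∎

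## 4 Convergence Guarantees of CGAL

### 4.1 General convex problems

**Theorem 1 (Dual convergence and a universal improvement).** *Consider any instance of (P).*

1. *Under either rule, $\operatorname{dist}(y_k,Y^\star)\to0$ and $\|\mathcal Ax_k-b\|=o(k^{-1/2})$.*
2. *Under (decr), also $|\langle c,x_k\rangle-p^\star|=o(k^{-1/2})$.*
3. *If $\Omega$ is semialgebraic, there is $\tau>0$ such that $\operatorname{dist}(y_k,Y^\star)=O(k^{-\tau})$ and each $o(k^{-1/2})$ above is $O(k^{-1/2-\tau})$. Under (decr), $y_k$ then converges to a dual solution.*

The proof is in Appendix B.1. This theorem separates CGAL from the penalty method. If $\gamma_k\equiv0$, the same proof still gives $\operatorname{dist}(z_k,Y^\star)\to0$. The infeasibility $\|z_k-y_1\|/\rho_k$ then has exact order $k^{-1/2}$ whenever $y_1\notin Y^\star$.

### 4.2 Progress over a window

The next three lemmas are proved in Appendices B.2–B.4.

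**Lemma 4 (Localization).** *Assume (4). Under either rule, $\|y_k\|^2+\|z_k\|^2\lesssim h_k$, and hence $\|r_k\|\lesssim k^{-3/4}$. Also,*

$$G_k\lesssim h_k\log k,\qquad\operatorname{avg}(G_k^j)\lesssim h^j\quad(j=1,2,3). \tag{8}$$

*Under (const), $\lambda_k\gtrsim h_k$, and (8) also holds with $G(y_k)$ in place of $G_k$.*

**Lemma 5 (Primal cost).** *Assume (4). Under either rule,*

$$\operatorname{avg}(e_k)\lesssim h(\Psi+h)+h^{-1}\operatorname{avg}(\lambda_k\|\pi_k\|^2).$$

By Lemma 4, the last term is $O(h^2)$ under (decr). Under (const), that lemma bounds it only by $O(h)$, which gives no improvement. The next lemma closes this gap.

**Lemma 6 (Damping).** *For an SDP whose solution is unique and nondegenerate, rule (const) gives*

$$\operatorname{avg}(\|\pi_k\|^2)\lesssim h(\Psi+h).$$

### 4.3 Sharp rates for semidefinite programs

**Theorem 2 (Rates by singularity degree).** *Let $d\ge2$. Consider an SDP of singularity degree at most $d$ with a nondegenerate solution. Suppose that either rule (decr) is used, or rule (const) is used and the solution is unique. Then*

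$$\operatorname{err}(x_k)=O(k^{-\alpha_d}),\qquad\|\mathcal Ax_k-b\|=O(k^{-3/4}).$$

*Proof.* Lemma 1(c) gives (4), so Lemma 4 bounds the infeasibility. Lemmas 4–6 give, in both cases,

$$\operatorname{avg}(e_k)\lesssim h(\Psi+h). \tag{9}$$

Put $\nu=2^{-d}$. By (3) and Lemma 1(b), $\Psi\lesssim(e(x_{2N})+N^{-3/4})^\nu$. Insert this in (9), and use (2) and Young's inequality:

$$e(x_{2N})\le\tfrac14e(x_N)+\tfrac14e(x_{2N})+O\big(N^{-3/4}+h^{1/(1-\nu)}\big).$$

Now $h^{1/(1-\nu)}=N^{-\alpha_d}$ and $\alpha_d\le2/3$. Hence

$$e(x_{2N})\le\tfrac13e(x_N)+O(N^{-\alpha_d}).$$

Since $\frac13<2^{-\alpha_d}$, iteration over powers of two gives $e(x_k)\lesssim k^{-\alpha_d}$. ∎

**Remark 4.1 (The endpoint $d=1$).** Suppose strict complementarity holds in the setting of Lemma 6. Then $\psi_k^2\lesssim e_k$, so (9) gives $\operatorname{avg}(e_k)\lesssim h^2$ and $\Psi\lesssim h$. By (2) and Lemma 6, $\operatorname{avg}(\operatorname{err}(x_k))=O(1/N)$. Thus the exponent $\alpha_1=1$ holds in the mean over each window.

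**Remark 4.2 (Comparison with existing works).** The $O(k^{-1/2})$ bounds in [2, Theorem 3.1] and [3, Fact 3.1] are non-asymptotic, and [3] allows coarse eigenvectors. Our exponents are larger, but we use an exact oracle and our constants depend on the instance. Unlike the linear rates for SDPs in [1, 9], Theorem 2 needs neither strict complementarity nor a model matched to the solution rank. Under (decr), it applies to every Max-Cut relaxation.

## 5 A Matching Lower Bound

Fix $d\ge1$, and partition $X\in\mathbb S^{2d+2}$ into $2\times2$ blocks $X_{ij}$, $0\le i,j\le d$. Let

$$E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad E_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

and consider

$$\begin{aligned}\min\quad&\operatorname{tr}X_{dd}\\ \text{subject to}\quad&\langle E_l,\,X_{00}+X_{01}+X_{10}\rangle=0,&&l=1,2,\\&2\operatorname{tr}X_{0,j+1}-\operatorname{tr}X_{jj}=0,&&j=1,\dots,d-1,\\&X\succeq0,\quad\operatorname{tr}X=1.\end{aligned} \tag{10}$$

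The trace constraints form a chain like that in Sturm's example [13]. The first two constraints force $z_k$ to oscillate, and the chain passes this oscillation to the cost.

**Theorem 3 (Lower bound).** *Problem (10) satisfies Slater's condition, has a unique nondegenerate solution, and has singularity degree at most $d$. Under either rule, every run of CGAL on (10) satisfies*

$$\operatorname{err}(x_k)\gtrsim k^{-\alpha_d}\quad\text{for all large }k.$$

*For $d\ge2$, the cost gap itself is $\Theta(k^{-\alpha_d})$.*

The proof is in Appendix C. For $d=2$, this is a $6\times6$ SDP on which no choice of the constants $\rho,\gamma,\kappa$ improves the order $k^{-2/3}$.

## 6 Conclusion

The multipliers of CGAL approach the dual solution set without a descent test, and its infeasibility is always $o(k^{-1/2})$. On SDPs with a unique nondegenerate solution, the singularity degree determines its worst-case exponent.

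Two questions remain. Under (const), we do not know whether the cost gap is $o(k^{-1/2})$ on every instance. Under (decr), we do not know the exact exponents when (4) fails.

## References

[1] F.-Y. Liao and Y. Zheng. A bundle-based augmented Lagrangian framework: algorithm, convergence, and primal-dual principles. arXiv:2502.08835, 2025.

[2] A. Yurtsever, O. Fercoq, and V. Cevher. A conditional gradient-based augmented Lagrangian framework. ICML, 2019. arXiv:1901.04013.

[3] A. Yurtsever, J. A. Tropp, O. Fercoq, M. Udell, and V. Cevher. Scalable semidefinite programming. *SIAM J. Math. Data Sci.* 3, 2021.

[4] A. Yurtsever, O. Fercoq, F. Locatello, and V. Cevher. A conditional gradient framework for composite convex minimization with applications to semidefinite programming. ICML, 2018.

[5] G. Gidel, F. Pedregosa, and S. Lacoste-Julien. Frank–Wolfe splitting via augmented Lagrangian method. AISTATS, 2018.

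[6] A. Silveti-Falls, C. Molinari, and J. Fadili. Generalized conditional gradient with augmented Lagrangian for composite minimization. *SIAM J. Optim.* 30, 2020.

[7] X. Wang, T. K. Pong, and Z. Woodstock. A conditional-gradient-based single-loop augmented Lagrangian method for inequality constrained optimization. arXiv:2605.22539, 2026.

[8] D. Garber, T. Livney, and S. Sabach. Faster projection-free augmented Lagrangian methods via weak proximal oracle. AISTATS, 2023.

[9] L. Ding and B. Grimmer. Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates. *SIAM J. Optim.* 33, 2023.

[10] L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

[11] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.* 19, 2009.

[12] E. Gustavsson, M. Patriksson, and A.-B. Strömberg. Primal convergence from dual subgradient methods for convex optimization. *Math. Program.* 150, 2015.

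[13] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.

[14] D. Drusvyatskiy, G. Li, and H. Wolkowicz. A note on alternating projections for ill-posed semidefinite feasibility problems. *Math. Program.* 162, 2017.

[15] C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Trans. Amer. Math. Soc.* 352, 2000.

[16] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.

[17] F. Alvarez, H. Attouch, J. Bolte, and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.* 81, 2002.

[18] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.

[19] E. Wirth, T. Kerdreux, and S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. AISTATS, 2023.

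[20] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* 77, 1997.

[21] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

# Appendix

**Organization.** Appendix A proves Lemmas 1 and 2. Appendix B proves Theorem 1 and Lemmas 4–6. Appendix C proves Theorem 3. Sums without limits run over the window, where $Nh^2=1$ and $h_k\asymp h$.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

(a) By Carathéodory's theorem in $\mathbb R^{n+1}$, combinations of $n+2$ points suffice in the definition of $\omega$. Suppose $\omega(t)\not\to0$. Compactness gives a convex combination that solves (P) and puts positive weight on a point outside $F$. This is impossible, since $F$ is a face containing all solutions.

If $\Omega$ is semialgebraic, so are $F=\Omega\cap\operatorname{aff}F$ and $\omega$. A semialgebraic function of one variable that tends to zero as $t\downarrow0$ is $O(t^\tau)$ for some $\tau>0$ [21].

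(b) Let $P_j$ project onto $R_j$, and put $\phi_j(X)=\operatorname{tr}((I-P_j)X)$ for $X\in\Omega$. Positive semidefiniteness gives $\|X-P_jXP_j\|\lesssim\phi_j^{1/2}$. Also $|\langle W_j,X\rangle|\lesssim\operatorname{err}(X)$, because $W_j\in\mathcal M$. Therefore

$$\phi_j\lesssim\phi_{j-1}+\langle W_j,P_{j-1}XP_{j-1}\rangle\lesssim\operatorname{err}(X)+\phi_{j-1}^{1/2}.$$

Starting from $\phi_0=0$, we get $\phi_j(X)\lesssim\operatorname{err}(X)^{2^{1-j}}$. Finally, $\operatorname{dist}^2(X,F)\lesssim\phi_d(X)$ and $\phi_d$ is linear, which proves (b).

(c) Put $B=G(z)I+S-Z(z)\succeq0$. Then $\langle B,X^\star\rangle=G(z)$, so

$$\|B(X^\star)^{1/2}\|_{\mathrm F}^2\le\|B\|\,G(z).$$

Since $SX^\star=0$, it follows that $\|Z(z)(X^\star)^{1/2}\|_{\mathrm F}^2\lesssim G(z)$ on bounded sets. The map $Z$ is injective because $\mathcal A\Omega-b$ spans $\mathbb R^m$. By nondegeneracy, the left side is a positive definite quadratic form in $z$. ∎

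### A.2 Proof of Lemma 2

The residuals are bounded, so $\|\pi_k\|\lesssim\sqrt k$. Under (const),

$$\|\lambda_k\pi_{k+1}\|=\gamma_k\|r_{k+1}\|\le\sqrt{\gamma\kappa_k}=o(h_k).$$

Under (decr), $k\lambda_k\to\gamma/\rho\le3/2$. In both cases there is a constant $\bar a\ge0$ with

$$\xi_k=-(\bar a/k)\pi_k+o(h_k).$$

In particular, $\|z_{k+1}-z_k\|\lesssim h_k$.

Let $L_k=\max_{j\le k}\max\{\|y_j\|,\|z_j\|\}$, and suppose $L_{k+1}>L_k$. By (5), $\|z_{k+1}\|>L_k$, so $\|z_k\|\ge L_k-O(h_k)$. Hence

$$\langle\pi_k,z_k\rangle\ge\|z_k\|(\|z_k\|-L_k)\ge-O(h_k)\|z_k\|.$$

Using $\langle s_k,z_k\rangle\ge G_k\ge\sigma\|z_k\|-O(1)$, we obtain

$$0<\|z_{k+1}\|^2-\|z_k\|^2\le-2h_k\big((\sigma-o(1))\|z_k\|-O(1)\big).$$

Thus, for large $k$, the number $L_k$ can increase only while it is below a fixed constant, and then only by $O(h_k)$. This proves boundedness.

The first two claims in (7) now follow from the two rules. They imply the third, since $(\lambda_k\|\pi_{k+1}\|)^2\lesssim\lambda_k/k\lesssim h_k^3$.

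Next, write $z_k=y_k+\pi_k$. By (5) and (7),

$$2\langle\xi_k,z_k\rangle\le\|y_{k+1}\|^2-\|y_k\|^2+O(h_k^2).$$

Expanding (6) therefore gives

$$2h_k(G_k+e_k)\le\|z_k\|^2-\|z_{k+1}\|^2+\|y_{k+1}\|^2-\|y_k\|^2+O(h_k^2).$$

The right side sums to $O(1)$ over a window, so $\operatorname{avg}(G_k+e_k)\lesssim h$. The error bound follows from (2) and $\|r_k\|=\|\pi_k\|/\rho_k$. ∎

## B Proofs for Section 4

We use one elementary fact several times.

**Fact.** *Let $\beta_k,f_k\ge0$ satisfy $(1+\lambda_k)\beta_{k+1}\le\beta_k+\lambda_kf_{k+1}$, where $\underline\lambda:=\liminf k\lambda_k>0$. If $f_k\to0$, then $\beta_k\to0$. If $f_k\lesssim\varphi_k:=k^{-\alpha}(\log k)^i$ with $0<\alpha<\underline\lambda$, then $\beta_k\lesssim\varphi_k$.*

The first claim holds because $\prod_k(1+\lambda_k)=\infty$. For the second, fix $\theta>0$ with $(1-\theta)\underline\lambda>\alpha$. For large $k$ and $L$, the bound $\beta_k\le L\varphi_k$ implies

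$$\beta_{k+1}\le L\varphi_k\frac{1+\theta\lambda_k}{1+\lambda_k}\le L\varphi_{k+1}.$$

### B.1 Proof of Theorem 1

Call a sequence *small* if it tends to zero and, when $\Omega$ is semialgebraic, is bounded by a negative power of its index. By (3) and Lemmas 1 and 2, $\Psi$ is small as a function of $N$.

**Step 1: the multipliers.** Let $\hat z_k$ be the projection of $z_k$ onto $Y^\star$, and put $\delta_k=\|z_k-\hat z_k\|$. By (6) and (7), there is $C_0>0$ with

$$\delta_{k+1}^2\le\delta_k^2-2h_kG_k+C_0h_k^{3/2}.$$

So $\delta_{k+1}\le\delta_k$ unless $G_k<C_0\sqrt{h_k}$. By Lemma 2, every late window contains an index with $G_k<C_0\sqrt{h_k}$. The last such index $j<k$ therefore satisfies $j\ge k/2-1$, and $\delta_k\le\delta_j+O(h_j)$.

The function $t\mapsto\max\{\operatorname{dist}(z,Y^\star):G(z)\le t\}$ tends to zero with $t$, by coercivity. It is semialgebraic when $\Omega$ is. Hence $\delta_k$ is small.

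Define $\tilde y_k\in Y^\star$ by

$$\tilde y_1=0,\qquad\tilde y_{k+1}=\frac{\tilde y_k+\lambda_k\hat z_{k+1}}{1+\lambda_k}.$$

The difference $n_k=y_k-\tilde y_k$ satisfies

$$(1+\lambda_k)n_{k+1}=n_k+\lambda_k(z_{k+1}-\hat z_{k+1}). \tag{B.1}$$

By the Fact, $\|n_k\|$ is small, and so is $\operatorname{dist}(y_k,Y^\star)$.

**Step 2: a potential that ignores small oscillations in $V$.** On a window, put

$$\ell=\frac h{\sqrt{\Psi+h}},\qquad\Phi(z)=\|z^U\|^2+(\|z^V\|-\ell)_+^2,\qquad f_k=h\ell\psi_k+\frac{h^2G_k}{\ell}.$$

Then $\ell\le\sqrt h$ and $\ell/h\to\infty$. By Lemma 2,

$$\sum f_k\lesssim\ell\Psi/h+h/\ell\lesssim\sqrt{\Psi+h},$$

which is small. We claim that for every $y^\star\in Y^\star$ and $0\le t\lesssim h$,

$$\Phi(z_k-y^\star-ts_k)\le\Phi(z_k-y^\star)-2t\,e_{y^\star}(v_k)+O(f_k). \tag{B.2}$$

Note that $(z_k-y^\star)^V=z_k^V$. Let $\chi=(1-\ell/\|z_k^V\|)_+$, with $\chi=0$ if $z_k^V=0$. Then $(1-\chi)\|z_k^V\|\le\ell$. By (1) and Lemma 3,

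$$\tfrac12\langle\nabla\Phi(z_k-y^\star),s_k\rangle=G_k+e_{y^\star}(v_k)-(1-\chi)\langle s_k,z_k^V\rangle\ge e_{y^\star}(v_k)-O(\ell\psi_k).$$

The second-order term from $U$ is $O(h^2\psi_k^2)$. The one from $V$ is $O(h^2)$, since a squared distance to a convex set has a Lipschitz gradient. It vanishes unless $\|z_k^V\|>\ell/2$, and in that case $G_k\gtrsim\ell$. This proves (B.2).

**Step 3: the residual.** Put $\tilde\pi_k=z_k-\tilde y_k=\pi_k+n_k$ and

$$\Delta=h+\max_{N\le k\le2N}(\delta_k+\|n_k\|),$$

which is small. By (5) and (B.1),

$$\tilde\pi_{k+1}=(1-a_k)\Big(\tilde\pi_k-\frac{h_k}{1-a_k}s_k\Big)+\tilde\xi_k,\qquad\tilde\xi_k=a_kn_k+n_{k+1}-n_k=O(\lambda_k\Delta).$$

Write $\Phi_k=\Phi(\tilde\pi_k)$. We distinguish two cases.

- If $\Phi_k<\Delta^{2/3}$, then $\Phi_{k+1}\lesssim\Delta^{2/3}$. Indeed, $\sqrt\Phi$ is 1-Lipschitz and the step has length $O(h)$.
- If $\Phi_k\ge\Delta^{2/3}$, then $\|\pi_{k+1}\|\ge\Delta^{1/3}/2$. By (7), $\|\tilde\xi_k\|\lesssim\Delta^{1/3}/k$. We have $\Phi(\theta z)\le\theta^2\Phi(z)$ for $\theta\in[0,1]$, and $\Phi$ is uniformly Lipschitz on bounded sets. So (B.2) with $y^\star=\tilde y_k$ gives
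$$\Phi_{k+1}\le(1-a_k)^2\Phi_k+O(f_k+\Delta^{1/3}/k).$$

Iterate from the last occurrence of the first case, or from $N$ if there is none. Over the window, $\prod(1-a_k)^2\to1/8$. Also $\|\tilde\pi_k\|^2=\Phi_k+O(\ell)$. We obtain

$$\|\tilde\pi_{2N}\|^2\le\tfrac14\|\tilde\pi_N\|^2+\beta_N,\qquad\max_{N\le k\le2N}\|\tilde\pi_k\|^2\le\|\tilde\pi_N\|^2+\beta_N,$$

where $\beta_N=O(\sum f_k+\Delta^{1/3}+\ell)$ is small. Taking $N$ through the powers of two shows that $\|\tilde\pi_k\|$ is small. Hence $\rho_k\|r_k\|=\|\pi_k\|$ is small.

**Step 4: the cost under (decr).** Here $\lambda_k\lesssim1/k$. So $\sum\|\xi_k\|$ and $\|z_{2N}-z_N\|$ are both $O(\max_{N\le k\le2N}\|\pi_k\|)$, which is small. Summing (B.2) with $y^\star=0$ and $t=h_k$ gives

$$\sum h_ke_k\lesssim\|z_{2N}-z_N\|+\sum\|\xi_k\|+\sum f_k.$$

Thus $\operatorname{avg}(e_k)/h$ is small. By (2), so is $\sqrt k\,e(x_k)$.

In the semialgebraic case, $\|y_{k+1}-y_k\|=\lambda_k\|\pi_{k+1}\|\lesssim k^{-1-\tau}$, so $y_k$ converges. ∎

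### B.2 Proof of Lemma 4

**Distances.** By (4), (6), (7) and Young's inequality, there is $\mu>0$ such that

$$\|z_{k+1}\|^2\le(1-\mu h_k)\|z_k\|^2+O(h_k^2).$$

Since $h_k-h_{k+1}=o(h_k^2)$, induction gives $\|z_k\|^2\lesssim h_k$.

Under (decr), $\liminf k\lambda_k\ge1/2$. Under (const), $k\lambda_k\to\infty$, because $\pi_k\to0$ by Theorem 1. The Fact with $\alpha=1/4$ now gives $\|y_k\|^2\lesssim h_k$. Therefore $\|\pi_k\|^2\lesssim h_k$. This bounds $r_k$ and, under (const), gives $\lambda_k\gtrsim h_k$.

**Dual values.** By Lemma 2, some $k_0\in[N/2,N]$ has $G_{k_0}\le C_0h$ for a fixed $C_0$. For $t\ge C_0h$, let $n(t)$ count the indices $k\in[k_0,2N]$ with $G_k>t$. Put

$$\delta_k=\operatorname{dist}(z_k,\{G\le t\})\le\|z_k\|\lesssim\sqrt h.$$

If $G_k>t$, the subgradient inequality and (7) give

$$\delta_{k+1}^2\le\delta_k^2-2h_k(G_k-t)+O(h^2).$$

Each maximal run of indices with $G_k>t$ follows an index with $G_k\le t$, so it starts with $\delta_k^2=O(h^2)$. Summing over all runs yields

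$$\sum_{k=k_0}^{2N}(G_k-t)_+\le C_1h\,n(t),$$

with $C_1$ independent of $t$ and $N$. Hence $n(t+2C_1h)\le n(t)/2$. Since $n(C_0h)\le2N$, this geometric decay proves (8).

Under (const), convexity and (5) give

$$(1+\lambda_k)G(y_{k+1})^j\le G(y_k)^j+\lambda_kG_{k+1}^j.$$

For $j=1$, the Fact gives $G(y_k)\lesssim h_k\log k$. Summing over the window, with $\lambda_k\asymp h$, gives

$$\operatorname{avg}(G(y_k)^j)\lesssim h^j+h\,(h\log N)^j\lesssim h^j.\qquad∎$$

### B.3 Proof of Lemma 5

Project (6) onto $U$. By Lemma 3 and (7),

$$\|z_{k+1}^U\|^2\le\|z_k^U\|^2-2h_ke_k+2\langle\xi_k,z_k^U\rangle+O(h\psi_kG_k+h^2\psi_k^2+h^3).$$

Write $z_k^U=y_k^U+\pi_k^U$. By (5) and Lemma 4,

$$2\langle\xi_k,z_k^U\rangle\le\|y_{k+1}^U\|^2-\|y_k^U\|^2+O(\lambda_k\|\pi_k\|^2+h^3).$$

Sum over the window. The boundary terms are $O(h)$. By Cauchy–Schwarz and (8), $\sum h\psi_kG_k\lesssim\Psi$. Thus

$$\sum h_ke_k\lesssim\Psi+h+\sum\lambda_k\|\pi_k\|^2.$$

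Dividing by $Nh=1/h$ proves the lemma. ∎

### B.4 Proof of Lemma 6

Let $X^\star$ be the solution and $P$ the projector onto $R$. Then $U=\{y:PZ(y)P=0\}$. Split $w_k=(u_k,q_k)$ along $R\oplus R^\perp$, and note that $\|q_k\|\le\psi_k$. On a window, define

$$\Gamma_k=G_k+G(y_k)+h,\qquad\Pi^2=\operatorname{avg}(\|\pi_k\|^2),\qquad\varepsilon=\frac h{\Psi+h}\le1.$$

Lemmas 3 and 4 give

$$\|z_k^V\|+\|y_k^V\|\lesssim\Gamma_k\lesssim h\log N,\qquad\operatorname{avg}(\Gamma_k^j)\lesssim h^j\ \ (j\le3),\qquad\|\pi_k\|^2\lesssim h.$$

Since $G$ is Lipschitz, $\Gamma_{k+1}\lesssim\Gamma_k$. By (3) and Lemmas 1(a) and 2, $\Psi$ decays polynomially, so $\varepsilon/(h\log N)\to\infty$. No constant below depends on $\varepsilon$.

**Step 1: a regularized Schur complement.** Let $\mathcal D=\{y\in U:G(y)\le\varepsilon/2\}$. For large $N$, this convex set contains $z_k^U$ and $y_k^U$ for $N-1\le k\le2N$. Define $J(y):R\to R^\perp$ and $K(y):R^\perp\to R^\perp$ by

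$$J(y)=(I-P)Z(y)P,\qquad K(y)=(I-P)(S-Z(y))(I-P)+\varepsilon I.$$

For $y\in\mathcal D$,

$$G(y)I+S-Z(y)=\begin{pmatrix}G(y)I&-J^{\mathsf T}\\-J&K-(\varepsilon-G(y))I\end{pmatrix}\succeq0.$$

Hence $K\succeq\frac\varepsilon2I$, and $M(y):=J^{\mathsf T}K^{-1}J$ satisfies $0\preceq M(y)\preceq G(y)I$.

It follows that $\|K^{-1}J\|^2\le2\|M\|/\varepsilon\le1$. Differentiating $M$ then shows that it is Lipschitz on $\mathcal D$, uniformly in $\varepsilon$. The function $\hat g(y)=\langle M(y),X^\star\rangle$ is nonnegative and convex on $\mathcal D$, since $J$ and $K$ are affine.

**Step 2: a one-step inequality.** Put

$$\varrho_k(y)=K(y)q_k-J(y)u_k=(I-P)(S-Z(y))w_k+\varepsilon q_k.$$

Completing the square gives, for $y\in\mathcal D$,

$$\langle s_k,y\rangle-e_k=u_k^{\mathsf T}M(y)u_k-\varrho_k(y)^{\mathsf T}K(y)^{-1}\varrho_k(y)+\varepsilon\|q_k\|^2. \tag{B.3}$$

The eigenvector equation $(S-Z(z_k))w_k=-G_kw_k$ implies

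$$\varrho_k(z_k^U)=O(\Gamma_k+\varepsilon\psi_k),\qquad\varrho_k(y_k^U)=\varrho_k(z_k^U)+J(\pi_k^U)u_k+O(\sqrt h\,\psi_k).$$

Subtract (B.3) at $y_k^U$ from (B.3) at $z_k^U$. Use $K(z_k^U)^{-1}\preceq\frac2\varepsilon I$, the boundedness of $K(y_k^U)$, and $h\le\varepsilon\le1$. For a fixed $c_0>0$, we get

$$\langle s_k,\pi_k^U\rangle\ge u_k^{\mathsf T}D_ku_k-O(\varepsilon\psi_k^2+\Gamma_k^2/\varepsilon), \tag{B.4}$$

where

$$D_k=M(z_k^U)-M(y_k^U)+c_0J(\pi_k^U)^{\mathsf T}J(\pi_k^U).$$

By the choice of $\varepsilon$, we have $\sum h(\varepsilon\psi_k^2+\Gamma_k^2/\varepsilon)\lesssim\Psi+h$.

**Step 3: an energy adapted to the stepsize rule.** Let

$$\vartheta(t)=\min\Big\{\frac\gamma{2\rho^2},\frac\kappa{4\rho t}\Big\},\qquad\vartheta_k=\vartheta\big(\|\pi_k^U\|^2/h_k\big)\asymp1.$$

Rule (const) says that $\lambda_{k-1}=h_k\vartheta(\|\pi_k\|^2/h_k)(1+O(1/k))$. Since $\vartheta$ is Lipschitz,

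$$|\lambda_{k-1}-h_k\vartheta_k|\lesssim h^3+\|\pi_k^V\|^2\lesssim\Gamma_k^2. \tag{B.5}$$

Define

$$T_k(\pi)=\frac12\int_0^{\|\pi\|^2}\vartheta(t/h_k)\,dt.$$

We have $0\le T_{k+1}\le T_k$. The gradient $\vartheta(\|\pi\|^2/h_k)\pi$ is Lipschitz uniformly in $k$. By (5) and Lemma 3,

$$T_{k+1}(\pi_{k+1}^U)\le T_k(\pi_k^U)-h_k\vartheta_k\langle s_k,\pi_k^U\rangle+O(h^2\psi_k^2+h^5).$$

Sum this inequality, and use $T_N(\pi_N^U)\lesssim h$ and (B.4):

$$\sum h_k\vartheta_k\,u_k^{\mathsf T}D_ku_k\le O(\Psi+h). \tag{B.6}$$

**Step 4: replacing $u_ku_k^{\mathsf T}$ by $X^\star$.** The map $\mathcal A$ is injective on traceless symmetric matrices with range in $R$. Otherwise, a small perturbation of $X^\star$ in its kernel would be a second solution. The image of these matrices is $V$. Let $\Lambda$ be the inverse map.

Every $f\in F$ satisfies $f-X^\star=\Lambda(\mathcal Af-b)$. Taking $f$ nearest to $v_k$ gives

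$$u_ku_k^{\mathsf T}-X^\star=\Lambda s_k^V+O(\psi_k).$$

By (5), we also have $h_ks_k^V=\pi_k^V-\pi_{k+1}^V+O(h^2\Gamma_k)$.

Put $\sigma_k=\psi_k+\|\pi_k\|+h$. By (5) and Lemma 3, the increments of $\pi_k^U$, $y_k^U$ and $z_k^U$ are $O(h\sigma_k)$. The increment of $\vartheta_k$ is $O(\sqrt h\,\sigma_k)$. With Step 1, this gives

$$\|D_k\|\lesssim\Gamma_k,\qquad\|\vartheta_{k+1}D_{k+1}-\vartheta_kD_k\|\lesssim h\sigma_k.$$

Summation by parts and Cauchy–Schwarz now yield

$$\Big|\sum h_k\vartheta_k\langle D_k,u_ku_k^{\mathsf T}-X^\star\rangle\Big|\lesssim(h\log N)^2+h\sum\sigma_k\Gamma_k\lesssim\Psi+\Pi+h. \tag{B.7}$$

**Step 5: conclusion.** By (5) and the convexity of $\hat g$,

$$\lambda_{k-1}\big(\hat g(z_k^U)-\hat g(y_k^U)\big)\ge\hat g(y_k^U)-\hat g(y_{k-1}^U).$$

Also $\hat g(y_{N-1}^U)\lesssim\|y_{N-1}\|^2/\varepsilon\lesssim\Psi+h$. With (B.5) and $\sum\Gamma_k^3\lesssim h$, we find

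$$\sum h_k\vartheta_k\big(\hat g(z_k^U)-\hat g(y_k^U)\big)\ge-O(\Psi+h). \tag{B.8}$$

For $y\in U$, the identity $J(y)X^\star=0$ implies $Z(y)X^\star=0$. Nondegeneracy therefore gives

$$\langle J(y)^{\mathsf T}J(y),X^\star\rangle\gtrsim\|y\|^2\quad\text{on }U.$$

Combining this with (B.6)–(B.8), we get $\sum h\|\pi_k^U\|^2\lesssim\Psi+\Pi+h$. Since $\operatorname{avg}(\|\pi_k^V\|^2)\lesssim h^2$, it follows that

$$\Pi^2\lesssim h(\Psi+\Pi+h).$$

Young's inequality absorbs the term $h\Pi$ and proves the lemma. ∎

## C Proof of Theorem 3

**The instance.** Write a multiplier as $z=(\zeta,t_1,\dots,t_{d-1})$ with $\zeta\in\mathbb R^2$, and put $E(\zeta)=\zeta_1E_1+\zeta_2E_2$. The nonzero blocks of $Z(z)$ are

$$Z_{00}=Z_{01}=Z_{10}=E(\zeta),\qquad Z_{0,j+1}=Z_{j+1,0}=t_jI,\qquad Z_{jj}=-t_jI\quad(1\le j<d).$$

The cost is nonnegative. If a feasible $X$ has zero cost, the constraints force $X_{dd},X_{d-1,d-1},\dots,X_{11}$ to vanish in turn, and then $X_{00}=I/2$. So $X^\star=\operatorname{diag}(I/2,0,\dots,0)$ is the unique solution, $0\in Y^\star$, and $S=C$.

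The same elimination shows that the singularity degree is at most $d$. Take $W_1=C$, followed by the negatives of the constraint matrices for $j=d-1,\dots,1$.

The first block column of $Z(z)$ determines $z$, so $X^\star$ is nondegenerate. If $Z(z)\preceq0$, then $\langle Z(z),X^\star\rangle=0$ forces $Z(z)X^\star=0$, and hence $z=0$. No hyperplane therefore supports $\mathcal A\Omega$ at $b=0$, and Slater's condition holds.

**The lower bound.** Let $X$ be $x_{2N}$ or $x_{2N+1}$, and put $\epsilon=\operatorname{err}(X)$. By Lemma 2, $\epsilon\to0$. The proof of Lemma 1(b) gives

$$\operatorname{tr}X_{jj}\lesssim\epsilon^{2^{j-d}}\qquad(1\le j\le d).$$

Split $w_k=(w_{k,0},\dots,w_{k,d})$ into blocks. Each $w_kw_k^{\mathsf T}$ in the window has weight $\gtrsim1/N$ in $X$. Hence $\operatorname{avg}(\|w_{k,j}\|^2)\lesssim\epsilon^{2^{j-d}}$. By Lemma 2, also $\operatorname{avg}(G_k)\lesssim h$.

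By Markov's inequality, there is a constant $L$ such that at least three quarters of the indices in the window satisfy

$$G_k\le Lh,\qquad\|w_{k,j}\|\le L\,\epsilon^{2^{j-d-1}}\quad(1\le j\le d).$$

Call these indices *good*. At a good index, $\|w_{k,0}\|=1-o(1)$.

Fix a good $k$. Write $z_k=(\zeta^{(k)},t_1,\dots,t_{d-1})$, and set $t_0=\|\zeta^{(k)}\|$ and $t_d=1$. Block rows $1,\dots,d$ of the eigenvector equation read

$$(G_k+t_1)w_{k,1}=E(\zeta^{(k)})w_{k,0},\qquad(G_k+t_j)w_{k,j}=t_{j-1}w_{k,0}\quad(2\le j\le d).$$

Since $E(\zeta)^2=\|\zeta\|^2I$, they give

$$|t_{j-1}|\lesssim(h+|t_j|)\,\epsilon^{2^{j-d-1}}\qquad(1\le j\le d).$$

Apply these bounds from $j=d$ down to $j=1$. The exponents add up to $1-2^{-d}$, so

$$\|\zeta^{(k)}\|\lesssim\epsilon^{1-2^{-d}}+o(h). \tag{C.1}$$

For large $N$, some two consecutive indices $k$ and $k+1$ are good. The first two coordinates of $s_k$ are $w_{k,0}^{\mathsf T}E_lw_{k,0}+o(1)$ for $l=1,2$. They form a vector of norm $1+o(1)$, because

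$$(u^{\mathsf T}E_1u)^2+(u^{\mathsf T}E_2u)^2=\|u\|^4\qquad(u\in\mathbb R^2).$$

By (6) and (7),

$$\|\zeta^{(k+1)}-\zeta^{(k)}\|=(1+o(1))h_k.$$

Comparing with (C.1) at $k$ and $k+1$ gives $h\lesssim\epsilon^{1-2^{-d}}$, that is, $\epsilon\gtrsim N^{-\alpha_d}$.

For $d\ge2$, Theorem 2 gives the matching upper bound and shows that the infeasibility is $O(k^{-3/4})=o(k^{-\alpha_d})$. The cost gap is therefore $\Theta(k^{-\alpha_d})$. ∎
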